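# Attribute Noise Simplifies Decision Trees by a Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise is a leading explanation for why simple models do well on tabular data, but how much simplification it buys has remained open. We answer this for outcomes generated by decision trees. Suppose that the label is produced by a tree with $s$ leaves, or an average of such trees, applied to binary attributes that each differ from their recorded values independently with probability $\rho\in(0,\frac12)$. Then, for every feature distribution and any number of features, an unweighted vote of $s^{1-h(\rho)+o(1)}$ short checklists comes within any fixed tolerance of the Bayes risk. Here $h$ is the binary entropy. No hypothesis space attains a smaller exponent of description length. We also determine the exponent for threshold trees on bounded features with Gaussian noise, and show that one-sided flips give no polynomial saving. When symmetric flips instead corrupt the features that the model sees, the labels may be arbitrary. In that case, with between $\log s$ and $s^{o(1)}$ features and a small fixed tolerance, the best worst-case Rashomon ratio of $s$-leaf trees under any prior is $\exp(-s^{1-h(\rho)+o(1)})$. Without noise it is $\exp(-\Omega(s))$.

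## 1 Introduction

On many datasets about people, a small model predicts as well as a large one. Semenova et al. (2023) proposed that noise is the cause. On their account, noise pushes analysts toward smaller hypothesis spaces, where a larger fraction of models is near-optimal. This fraction is the *Rashomon ratio*. Their argument gives the direction of the effect, but not its size.

Boner et al. (2024) asked how much simpler a model can be at a given noise level. For trees under uniform label noise, they showed that noise multiplies the regularization penalty by a constant. We show that noise in the *attributes* changes the exponent of the model size.

Consider an outcome that depends on a person's future circumstances. We record their present attributes, some of these attributes then change at random, and a decision tree with $s$ leaves acts on the result. The tree may be huge, unbalanced and unknown, and the recorded attributes may be dependent in any way. If each binary attribute changes independently with probability $\rho$, a simpler model arises along the following path.

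1. Noise prevents any record from singling out a leaf. With high probability, the leaf it reaches is at most $s^{1-h(\rho)+o(1)}$ times as likely as under one fixed reference distribution.
2. A random sample of about that many leaves therefore represents the whole tree. Each sampled leaf becomes a *checklist*, a rule that tolerates a few failed conditions. A vote of these checklists is nearly Bayes optimal.
3. The analyst can learn such a vote from $s^{1-h(\rho)+o(1)}\ln(2m)$ samples, where $m$ is the number of features.
4. The path goes no further. Some trees retain $s^{1-h(\rho)-o(1)}$ bits that every accurate model must store.

The exponent is the Shannon capacity of the noise. At $\rho=0.11$ it is about $1/2$.

For asymmetric flips, and for Gaussian noise on bounded features, the exponent is the largest ratio of information to entropy that a single split can achieve (Section 5). It is below one for Gaussian noise of any positive variance, even when the tree splits repeatedly on the same feature. It equals one when flips occur in only one direction.

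In Section 6 the flips corrupt the measurements, and the labels are arbitrary. With between $\log s$ and $s^{o(1)}$ features, the same exponent governs the sample complexity of trees and their worst-case Rashomon ratio under the best prior.

## 2 Related Work

**Noise and the Rashomon set.** The Rashomon effect was named by Breiman (2001). Semenova et al. (2022) connected large Rashomon sets to simple models under approximation assumptions. Semenova et al. (2023) proved that attribute noise increases the Rashomon ratio for ridge regression. Boner et al. (2024) showed that flipping labels with probability $\rho$ turns a penalty $\lambda$ into $\lambda/(1-2\rho)$. Fox et al. (2026) study how noise moves and reshapes the Rashomon sets of linear and additive models. Our results concern the growth rate of model size, and they assume nothing about the Rashomon set.

**Shrinkage of trees.** The closest earlier bound comes from complexity theory. Keep each feature with probability $p$, and otherwise fix it to a random bit. Rossman (2021, Theorem 2) proves that a tree with $s$ leaves then shrinks to at most $s^{\log_2(1+p)}$ leaves in expectation. Flipping is such a restriction with $p=1-2\rho$, so a noisy tree is an average of smaller trees. This gives a polynomial saving, but not the optimal one:

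| Flip rate $\rho$ | 0.05 | 0.10 | 0.25 |
|---|---|---|---|
| Exponent from restrictions | 0.93 | 0.85 | 0.58 |
| Optimal exponent $1-h(\rho)$ | 0.71 | 0.53 | 0.19 |

**Sampling and information.** Our sampling step is truncated importance sampling, as in the soft covering lemma (Wyner, 1975; Han and Verdú, 1993) and in Chatterjee and Diaconis (2018). For a complete tree that reads the same features on every path, Theorem 5 is a form of soft covering, as is Proposition 10. We control adaptive, unbalanced trees by their number of leaves alone, including trees with repeated real thresholds. The resulting exponent resembles the capacity per unit cost of Verdú (1990), with leaves as the cost. Our lower bounds use Shannon's coding theorem. Checklists are an established format for interpretable models (Zhang et al., 2021).

## 3 Notation and Definitions

A record is a vector $x$ of $m$ features, and $\tilde x$ is its noisy copy. Except in Section 5, $x\in\{0,1\}^m$ and each coordinate is flipped independently with probability $\rho\in(0,\frac12)$. Logarithms are base two unless written $\ln$. Let $h(p)=-p\log p-(1-p)\log(1-p)$ and $\kappa_\rho=1-h(\rho)$.

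Each internal node of a *tree* tests one feature, and each leaf $\ell$ has a value $f(\ell)\in[-1,1]$. We remove tests whose outcome is already determined by their ancestors. For $s\ge2$, let $\mathcal F_s$ be the trees with at most $s$ leaves and values $\pm1$. An *$s$-forest* is a convex combination of any finite number of trees, each with at most $s$ leaves.

Let $P(\ell\mid x)$ be the probability that $\tilde x$ reaches $\ell$, and let $\bar f(x)=\mathbb E f(\tilde x)$. Labels are $\pm1$, and $L(g)$ is the 0-1 risk of $g$.

**Definition 1 (Two roles of noise).** Under *outcome noise*, the model sees $X\sim\mu$, and $\mathbb E[Y\mid X,\tilde X]=f(\tilde X)$ for a mechanism $f$. Under *measurement noise*, $(X,Y)$ has any distribution, and the model sees $\tilde X$, which is independent of $Y$ given $X$.

**Definition 2 (Rashomon set and ratio).** The Rashomon set is $R_{set}(\mathcal F,\theta)=\{g\in\mathcal F: L(g)\le\inf_{\mathcal F}L+\theta\}$. Its mass under a prior on $\mathcal F$ is the Rashomon ratio.

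**Definition 3 (Checklist).** A *checklist* $C$ consists of conditions $x_j=a_j$ and an integer tolerance. It *fires*, written $C(x)=1$, if the number of failed conditions is at most the tolerance. Otherwise $C(x)=0$. A *vote* predicts $\operatorname{sign}\sum_i y_iC_i(x)$, where $y_i\in\{-1,1\}$.

Every $o(1)$ refers to $s\to\infty$ with the noise level and tolerances fixed. In the upper bounds of Sections 4 and 6, it is uniform over $m$, the trees and the distributions.

## 4 Noise Reduces a Tree to Polynomially Fewer Checklists

### 4.1 Step 1. No Record Can Single Out a Leaf

Without noise, a record determines its leaf, so each leaf may carry its own piece of information. With noise, a shallow leaf cannot reveal much because few features were read. A deep leaf is unlikely to be reached by any given record. The next theorem balances these two cases. For $\delta\in(0,1)$, put

$$D=\lceil\log s\rceil,\qquad M=4\,s^{\kappa_\rho}\Big(\frac{1-\rho}{\rho}\Big)^{\sqrt{D\ln(1/\delta)/2}}=s^{\kappa_\rho+o(1)}.\tag{1}$$

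**Theorem 4 (Noise spreads records over leaves).** *Every tree with at most $s$ leaves has a probability distribution $Q$ on its leaves such that, for every $x$,*

$$\sum_{\ell:\;P(\ell\mid x)>MQ(\ell)}P(\ell\mid x)\le\delta .$$

The proof of Theorem 4 is in Appendix A.

### 4.2 Step 2. A Sample of Leaves Replaces the Tree

The probability $P(\ell\mid x)$ decreases with the number of conditions on the path to $\ell$ that $x$ fails. Its upper level sets are therefore checklists. We sample leaves from $Q$ and assign them random tolerances.

**Theorem 5 (Power-law simplification).** *Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/8$, with $M$ as in (1). Set*

$$N=\lceil M/\delta^2\rceil=s^{1-h(\rho)+o(1)},\qquad w=\lceil\ln(s/\delta)/\rho\rceil .$$

*For every $s$-forest $f$ and every feature distribution $\mu$, there are signs $y_i$ and checklists $C_1,\dots,C_N$, each with at most $w$ conditions, such that*

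$$\mathbb E_{X\sim\mu}\Big|\bar f(X)-\frac MN\sum_{i=1}^Ny_iC_i(X)\Big|\le\varepsilon .$$

*On average over $X$, at most $130/\varepsilon^2$ of the checklists fire. Under outcome noise with mechanism $f$, their vote is within $\varepsilon$ of the Bayes risk.*

The proof of Theorem 5 is in Appendix B. The bound involves neither the number of features nor the number of trees. Since the benchmark is the Bayes risk, no black box improves on this vote by more than $\varepsilon$.

### 4.3 Step 3. The Analyst Can Learn the Simpler Model

The analyst needs only a lower bound on the flip rate and an upper bound on $s$. Indeed, extra flips can be absorbed into the forest, because negating some features preserves the size of a tree.

**Corollary 6 (Learning from fewer samples than leaves).** *Under outcome noise with an $s$-forest, minimize empirical risk over the votes in Theorem 5. With*

$$n=O\Big(\frac{Nw\ln(2m)+\ln(1/\zeta)}{\varepsilon^2}\Big)$$

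*samples, the result is within $2\varepsilon$ of the Bayes risk with probability at least $1-\zeta$.*

The proof of Corollary 6 is in Appendix B.

### 4.4 Step 4. No Hypothesis Space Has a Smaller Exponent

A tree can decode an error-correcting code and assign an arbitrary label to each codeword. These labels survive the noise.

**Theorem 7 (The exponent is optimal).** *Fix $0<c<\kappa_\rho$ and let $s$ be sufficiently large. For either role of noise, there is a family of problems on $\lfloor\log s\rfloor$ features, each admitting risk at most $0.05$, with the properties below. Under outcome noise, the mechanisms belong to $\mathcal F_s$. Under measurement noise, a tree in $\mathcal F_s$ attains risk at most $0.05$.*

*(a) For every prior on classifiers, some problem gives prior mass at most $\exp(-0.08s^c)$ to the classifiers with risk at most $0.25$.*

*(b) On some problem, every vote with risk at most $0.25$ has $\Omega(s^c/\log^2s)$ checklists.*

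*(c) Every learner with at most $s^c/4$ samples has expected risk at least $0.32$ on some problem.*

The proof of Theorem 7 is in Appendix D. By (a), any hypothesis space that contains an accurate model for each of these problems has at least $\exp(0.08s^c)$ members.

**End of the path.** Under outcome noise, model size and sample size have the same worst-case exponent, $1-h(\rho)$. It can be computed from the noise level before any data are collected.

## 5 Threshold Trees Simplify under Additive Gaussian Attribute Noise

We now consider two other noise models, each independent across features.

- *Asymmetric flips:* a $0$ becomes $1$ with probability $\alpha$, and a $1$ becomes $0$ with probability $\beta$, where $\alpha+\beta<1$.
- *Gaussian noise:* $x\in[0,1]^m$ and $\tilde x=x+\mathcal N(0,\sigma^2I)$, with $\sigma>0$. Nodes test $\tilde x_j>\tau$ for any real $\tau$, and a path may test a feature many times.

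As the record varies, the probability of going right at a split ranges over an interval $J$. Define

$$\kappa(J)=\sup\frac{h(\mathbb Ep)-\mathbb Eh(p)}{h(\mathbb Ep)},\tag{2}$$

where the supremum is over random variables $p\in J$ with $0<\mathbb Ep<1$. The numerator is the information that the split carries about the record. The denominator is its entropy, which measures its cost in leaves. Since $h$ is concave, it suffices to let $p$ take the two endpoint values.

With $\Phi$ the standard normal distribution function, the exponents are

$$\kappa_{\alpha,\beta}=\kappa([\alpha,1-\beta]),\qquad \kappa_\sigma=\sup_{z\in\mathbb R}\kappa\big([\Phi(z-1/\sigma),\Phi(z)]\big).$$

For $\alpha=\beta=\rho$, this recovers $1-h(\rho)$. Checklists are now replaced by *scorecards*. A scorecard fires when a sum of per-feature points $\sum_ju_j(x_j)$ reaches a threshold.

**Theorem 8 (The exponent for other noise models).** *Let $\kappa$ be $\kappa_{\alpha,\beta}$ or $\kappa_\sigma$, according to the noise model.*

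*(a) For Gaussian noise, and for flips with $\alpha,\beta>0$, we have $0<\kappa<1$. For each $\kappa'\in(\kappa,1)$ there is a constant $A$, depending only on $\kappa'$ and the noise, with the following property. Under outcome noise with any $s$-forest and any $\mu$, and for any $\varepsilon\in(0,1)$, a vote of at most $s^{\kappa'}(8/\varepsilon)^A$ scorecards is within $\varepsilon$ of the Bayes risk. Each scorecard uses only the features on one path of one tree.*

*(b) Under outcome noise, Theorem 7 holds for every $0<c<\kappa$, with $O(\log s)$ features and with scorecards in place of checklists.*

*(c) If $\alpha=0$ and $0<\beta<1$, then $\kappa=1$, and (b) still applies.*

Parts (a) and (c) are proved in Appendix C, and part (b) in Appendix D.

**What the path requires.** The kind of noise matters as well as its amount. If recorded conditions can disappear but new ones never appear, the worst case allows no polynomial saving. Any positive rate in both directions gives one.

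## 6 Rashomon Sets of Trees under Noisy Measurements

We return to symmetric flips and consider measurement noise, with no assumption on the labels.

### 6.1 Noise Changes the Exponent of the Rashomon Ratio

The risk of $f\in\mathcal F_s$ is

$$L(f)=\tfrac12\big(1-\mathbb E[Y\bar f(X)]\big).\tag{3}$$

Trees with similar noise averages are therefore interchangeable, and Step 2 limits how many different noise averages there are.

**Theorem 9 (Rashomon ratio under noise).** *Fix $\theta\in(0,1)$.*

*(a) There is a set $\mathcal C\subseteq\mathcal F_s$ that meets $R_{set}(\mathcal F_s,\theta)$ for every distribution of $(X,Y)$ and satisfies*

$$\ln|\mathcal C|\le m\ln(2m)\,s^{1-h(\rho)+o(1)}.$$

*If $\mathcal C$ may depend on the distribution of $X$, the leading factor $m$ can be dropped.*

*(b) Suppose that $\theta\le0.2$ and $\log s\le m\le s^{o(1)}$. Then*

$$\sup_{\text{priors on }\mathcal F_s}\ \inf_{\text{laws of }(X,Y)}\ \text{Rashomon ratio}=\exp\big(-s^{1-h(\rho)+o(1)}\big).$$

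*The worst-case number of samples needed to come within $\theta$ of the best tree, in expectation, is $s^{1-h(\rho)+o(1)}$. Without noise, these two quantities are $\exp(-\Omega(s))$ and $\Omega(s)$.*

The proof of Theorem 9 is in Appendix E. Noise thus makes it polynomially easier to compete with the best tree, although that tree may itself become less accurate.

### 6.2 Explicit Smaller Models

The trees in $\mathcal C$ have short descriptions but may still have many leaves. We give two results in which the model itself is smaller. The first competes with every classifier.

**Proposition 10 (Matching all black boxes on $m$ features).** *For every distribution of $(X,Y)$ and every fixed $\varepsilon\in(0,1)$, a vote of $2^{(1-h(\rho))m+O(\sqrt m)}$ checklists on the noisy features is within $\varepsilon$ of the Bayes risk.*

The second stays within ordinary trees, but holds only on average over the noise level. Let $V_s(\rho)$ be the least risk in $\mathcal F_s$ at flip rate $\rho$.

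**Proposition 11 (Smaller trees on average over noise levels).** *Let $\theta\in(0,1)$ and $s'=\lfloor(2/\theta)s^{1-\theta/2}\rfloor$. For every distribution of $(X,Y)$, the mean of $V_{s'}(\rho)-V_s(\rho)$ over $\rho$ uniform on $(0,\frac12)$ is at most $\theta$.*

Both proofs are in Appendix F.

## 7 Limitations

The change from trees to checklists in Theorem 5 is needed. A single ordinary tree cannot achieve a fixed exponent below one at every tolerance.

**Proposition 12 (Ordinary trees do not attain the exponent).** *For every $\rho\in(0,\frac12)$ and $c\in(0,1)$, there is $\varepsilon>0$ with the following property. For all large odd $D$, some outcome-noise problem generated by a tree with $s=2^D$ leaves forces every tree in $\mathcal F_{\lfloor s^c\rfloor}$ to exceed the Bayes risk by $\varepsilon$.*

The proof of Proposition 12 is in Appendix F.

Under measurement noise, we do not prove that every $s$-leaf tree is matched by an explicit model of size $s^{1-h(\rho)+o(1)}$. At that exponent we obtain a short description (Theorem 9), and an explicit model when $s=2^m$ (Proposition 10). The favorable prior in Theorem 9 is also not the uniform prior on trees.

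Our forests average their trees. We do not determine the exponent for boosted ensembles, which apply a nonlinear function to a sum of trees. The noise must be independent across features. Gaussian scorecards may use up to $m$ features each. Finally, the lower-order factor in (1) can be large at practical sizes, and we give no efficient training algorithm.

## Conclusion

For outcomes generated by trees, the simplification caused by attribute noise has an exact worst-case exponent. Under symmetric flips it is the capacity of the noise, and it is attained by unweighted votes of short checklists for every feature distribution. Knowing the noise level and the size of the mechanism is thus enough to bound the size of a model that no black box can substantially outperform.

# Supplemental Materials

## A Proof for Theorem 4

Let the tree have $s_0\le s$ leaves, and let $d(\ell)$ be the depth of $\ell$. Since $\sum_\ell2^{-d(\ell)}=1$, the weights

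$$Q(\ell)=\tfrac12\big(2^{-d(\ell)}+1/s_0\big)\ge\tfrac12\,2^{-\min(d(\ell),D)}$$

form a probability distribution.

Fix $x$ and follow $\tilde x$ to its leaf $\Lambda$. The features read along the way are distinct, so their flip indicators are independent Bernoulli$(\rho)$ variables. Extend this sequence with fresh independent indicators after the leaf is reached. Put $p_t=\rho$ if the $t$-th indicator is one, and $p_t=1-\rho$ otherwise.

Then $P(\Lambda\mid x)=\prod_{t\le d(\Lambda)}p_t$. Omitting the factors after step $D$ only increases this product. With $S_t=\sum_{i\le t}\log(2p_i)$, we obtain

$$\frac{P(\Lambda\mid x)}{Q(\Lambda)}\le2\cdot2^{\max_{0\le t\le D}S_t}.$$

The increments of $S_t$ are i.i.d., have mean $\kappa_\rho>0$, and lie in an interval of length $b=\log\frac{1-\rho}\rho$. Hoeffding's maximal inequality gives

$$\Pr\Big(\max_{t\le D}(S_t-\kappa_\rho t)>b\sqrt{D\ln(1/\delta)/2}\Big)\le\delta .$$

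Outside this event the ratio is at most $M$, because $2^{\kappa_\rho D}\le2s^{\kappa_\rho}$. ∎

## B Proof for Theorem 5 and Corollary 6

The following lemma applies to all our noise models.

**Lemma 13 (Sampling leaves).** *Let $M\ge1$, $\varepsilon\in(0,1)$ and $\delta=\varepsilon/8$. Suppose that each tree in a forest $f$ has a distribution $Q$ on its leaves and a set of discarded leaves. Suppose also that, for every $x$, the leaves that are discarded or satisfy $P(\ell\mid x)>MQ(\ell)$ have total probability at most $2\delta$.*

*Consider functions $\varphi=\frac MN\sum_{i\le N}y_iC_i$, where each $C_i$ is zero or is the indicator of an upper level set of $P(\ell\mid\cdot)$ for a retained leaf $\ell$.*

*(i) If $N=\lceil M/\delta^2\rceil$, then for every $\mu$ some $\varphi$ satisfies $\mathbb E_\mu|\bar f-\varphi|\le\varepsilon$ and $\mathbb E_\mu\sum_iC_i\le2N/M$.*

*(ii) If $N=\lceil4(m+2)M/\delta^2\rceil$ and the features are binary, then some $\varphi$ satisfies $\max_x|\bar f(x)-\varphi(x)|\le\varepsilon$.*

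*Proof.* Draw a tree according to its weight in the forest. Draw a leaf $\ell\sim Q$, a sign $y$ whose mean is the value of $\ell$, and an independent uniform $U\in(0,1)$. Put $C=0$ if $\ell$ is discarded, and otherwise put

$$C(x)=\mathbb 1\big[P(\ell\mid x)\ge UMQ(\ell)\big].$$

For a retained leaf,

$$MQ(\ell)\Pr_U\big(C(x)=1\mid\ell\big)=\min\{P(\ell\mid x),MQ(\ell)\}.$$

Sum over leaves and average over trees. For $Z(x)=MyC(x)$, this gives

$$|\mathbb EZ(x)-\bar f(x)|\le2\delta,\qquad \mathbb EC(x)\le1/M,\qquad \mathbb EZ(x)^2\le M.$$

Let $\varphi$ be the mean of $N$ independent copies of $Z$.

For (i), every $x$ satisfies $\mathbb E|\varphi(x)-\bar f(x)|\le2\delta+\sqrt{M/N}\le3\delta$. Integrate over $\mu$ and apply Markov's inequality. The approximation bound fails with probability at most $3/8$, and the bound on $\sum_iC_i$ fails with probability at most $1/2$. Some draw therefore satisfies both.

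For (ii), we have $|Z-\mathbb EZ|\le2M$. By Bernstein's inequality,

$$\Pr\big(|\varphi(x)-\mathbb EZ(x)|>\delta\big)\le2e^{-N\delta^2/(4M)}\le2e^{-(m+2)}.$$

The sum over the $2^m$ records is less than one, so some draw has error at most $3\delta$ everywhere. ∎

*Proof of Theorem 5.* Discard the leaves deeper than $w$. For any $x$, their total probability is at most $s(1-\rho)^w\le\delta$. Together with Theorem 4, this verifies the hypothesis of Lemma 13.

If $x$ fails $v$ conditions on the path to $\ell$, then

$$P(\ell\mid x)=(1-\rho)^{d(\ell)}\big(\rho/(1-\rho)\big)^v .$$

So each $C_i$ is a checklist with at most $w$ conditions, where tolerance $-1$ represents the zero function. Part (i) gives the approximation and the bound $2N/M\le130/\varepsilon^2$.

Under outcome noise, $\mathbb E[Y\mid X]=\bar f(X)$. The excess risk of the vote is therefore

$$\mathbb E\big[|\bar f|\,\mathbb 1[\operatorname{sign}\varphi\ne\operatorname{sign}\bar f]\big]\le\mathbb E|\bar f-\varphi|\le\varepsilon.\qquad∎$$

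*Proof of Corollary 6.* There are at most $2(w+2)(2m+1)^w$ signed checklists with at most $w$ conditions. The number of lists of $N$ of them is thus at most

$$\exp\big(O(Nw\ln(2m))\big).\tag{4}$$

By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ all their empirical risks are within $\varepsilon/2$ of their true risks. Theorem 5 completes the proof. ∎

## C Proof for Theorem 8(a) and (c)

Write $J_z=[\Phi(z-1/\sigma),\Phi(z)]$. We first show that earlier splits on a feature cannot make a Gaussian split sharper than these intervals allow. The argument is the one-dimensional case of the contraction of Caffarelli (2000). Gopi et al. (2022) prove a related comparison for differential privacy.

**Lemma 14 (Repeated thresholds).** *Let $\tau$ lie in the interior of an interval $B$, and let $g$ be standard normal. As $x$ ranges over $[0,1]$, the probabilities*

$$p(x)=\Pr(x+\sigma g>\tau\mid x+\sigma g\in B)$$

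*lie in a single interval $J_z$.*

*Proof.* We show that $\Phi^{-1}(p(x))$ has derivative in $[0,1/\sigma]$. By rescaling, assume $\sigma=1$. Let $Z$ have the law of $x+g$ conditioned on $B$. Differentiating its density in $x$ gives $p'(x)=\operatorname{Cov}(Z,\mathbb 1[Z>\tau])$.

Let $r$ be the probability that $x+g\in B$, and let $a$ be the probability that $x+g$ lies to the left of $B$. Then $Z$ has the law of

$$T(g)=x+\Phi^{-1}(a+r\Phi(g)).$$

The function $\psi=\Phi'\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. Since $0\le a\le1-r$, we have $\psi(a+ru)\ge r\psi(u)$. Hence

$$0\le T'(g)=\frac{r\psi(\Phi(g))}{\psi(a+r\Phi(g))}\le1 .$$

Both $T(g)$ and $g-T(g)$ are nondecreasing, so both have nonnegative covariance with $\mathbb 1[T(g)>\tau]$. This is the indicator of a right half-line of Gaussian measure $p(x)$, so its covariance with $g$ is $\psi(p(x))$. Thus $0\le p'(x)\le\psi(p(x))$, which is the required derivative bound. ∎

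In both noise models, the features remain independent given $x$ and the event of reaching a node. So the probability of going right at each node lies in an *admissible* interval that does not depend on $x$. This interval is $[\alpha,1-\beta]$ for flips, and some $J_z$ for Gaussian noise.

In the next lemma, $t$ will be the fraction of a node's leaves that lie to its right.

**Lemma 15 (One split).** *For Gaussian noise, or flips with $\alpha,\beta>0$, we have $0<\kappa<1$. For each $\kappa'\in(\kappa,1)$ there is $\lambda>0$ with the following property. For every admissible $J=[p_0,p_1]$ and every $t\in(0,1)$, some $q\in(0,1)$ satisfies*

$$p\Big(\frac{p\,t^{\kappa'}}q\Big)^\lambda+(1-p)\Big(\frac{(1-p)(1-t)^{\kappa'}}{1-q}\Big)^\lambda\le1\qquad\text{for all }p\in J.\tag{5}$$

*Proof.* Let $\mathrm{KL}(p\|q)$ be the binary relative entropy, and let

$$\mathrm{CE}(p,t)=-p\log t-(1-p)\log(1-t)\ge h(p).$$

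For now, let $\kappa'$ be any number in $(0,1)$. Consider the condition

$$p_1t^{\kappa'}+(1-p_0)(1-t)^{\kappa'}\le1.\tag{6}$$

If it holds, the choice $q=p_1t^{\kappa'}$ makes both ratios in (5) at most one. Then (5) holds for every $\lambda$, and also $\mathrm{KL}(p\|q)\le\kappa'\mathrm{CE}(p,t)$ on $J$.

*Gaussian tails.* As $z\to-\infty$, the endpoints of $J_z$ satisfy $p_1\to0$ and $\ln p_0/\ln p_1\to1$. Since $(1-t)^{\kappa'}\le1-\kappa't$, condition (6) follows from

$$p_1t^{\kappa'}\le p_0+(1-p_0)\kappa't .$$

For sufficiently negative $z$, this holds for all $t$:

- If $t\le\sqrt{p_1}$, the left side is at most $p_1^{1+\kappa'/2}\le p_0$.
- If $t>\sqrt{p_1}$, it is at most $t\sqrt{p_1}\le(1-p_0)\kappa't$.

Exchanging left and right handles $z\to+\infty$. Thus, in either noise model, there is $c_0\in(0,\frac12)$ such that every admissible interval either satisfies (6) for all $t$ or lies in $[c_0,1-c_0]$.

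*The range of $\kappa$.* Apply this alternative with $\kappa'=1/2$. In the first case, take $t=\mathbb Ep$ to get

$$h(\mathbb Ep)-\mathbb Eh(p)\le\mathbb E\,\mathrm{KL}(p\|q)\le\tfrac12h(\mathbb Ep).$$

In the second case, $\kappa(J)\le1-h(c_0)$. Hence $\kappa<1$. Strict concavity of $h$ gives $\kappa>0$.

*The remaining splits.* Now fix $\kappa'\in(\kappa,1)$, with its corresponding $c_0$, and let $J\subseteq[c_0,1-c_0]$. If $t$ or $1-t$ is at most $c_0^{1/\kappa'}$, then (6) holds. We may therefore assume that $t$ is also bounded away from $0$ and $1$.

For any distribution of $p$ on $\{p_0,p_1\}$, definition (2) gives

$$\min_{q\in J}\mathbb E\big[\mathrm{KL}(p\|q)-\kappa\,\mathrm{CE}(p,t)\big]=h(\mathbb Ep)-\mathbb Eh(p)-\kappa\,\mathrm{CE}(\mathbb Ep,t)\le0 .$$

The objective is convex in $q$ and linear in the distribution. By the minimax theorem, a single $q\in J$ satisfies $\mathrm{KL}(p\|q)\le\kappa\,\mathrm{CE}(p,t)$ at both endpoints. Convexity in $p$ extends this to all of $J$.

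Let $\xi$ be the natural logarithm of the first ratio in (5) with probability $p$, and of the second otherwise. Then

$$\mathbb E\xi=(\ln2)\big(\mathrm{KL}(p\|q)-\kappa'\mathrm{CE}(p,t)\big)\le-(\ln2)(\kappa'-\kappa)h(c_0)=:-a_0 .$$

Also $|\xi|\le B_0$ for a constant $B_0$ that depends only on $c_0$ and $\kappa'$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi}\le\exp(-\lambda a_0+\lambda^2B_0^2/2)$. Taking $\lambda=2a_0/B_0^2$ proves (5). ∎

*Proof of Theorem 8(a).* At each node, let $t$ be the fraction of its leaves that lie to the right, and choose $q$ by Lemma 15. Let $Q$ be the leaf distribution of the walk that goes right with these probabilities.

We claim that for every $x$ and every node $v$ with $s_v$ leaves below it,

$$\sum_{\ell\text{ below }v}P(\ell\mid v,x)^{1+\lambda}\,Q(\ell\mid v)^{-\lambda}\le s_v^{\lambda\kappa'}.$$

This is an equality at a leaf. At an internal node, apply the claim to its children, which have $ts_v$ and $(1-t)s_v$ leaves. The sum is then at most $s_v^{\lambda\kappa'}$ times the left side of (5), which proves the claim.

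At the root, Markov's inequality shows that the leaves with $P(\ell\mid x)>MQ(\ell)$ have total probability at most $\delta$ when $M=s^{\kappa'}\delta^{-1/\lambda}$. Lemma 13(i), with no discarded leaves, gives a vote with

$$N=\lceil M/\delta^2\rceil\le s^{\kappa'}(8/\varepsilon)^{3+1/\lambda}$$

terms. Each leaf is a product of sets $B_j$, so

$$\ln P(\ell\mid x)=\sum_j\ln\Pr(\tilde x_j\in B_j\mid x_j).$$

Its upper level sets are scorecards on the features of the path. The risk bound follows as in Theorem 5. ∎

*Proof of Theorem 8(c).* Let $p=1-\beta$ with probability $a$, and $p=0$ otherwise. As $a\to0$,

$$\frac{\mathbb Eh(p)}{h(\mathbb Ep)}=\frac{a\,h(\beta)}{h(a(1-\beta))}\to0 .$$

Hence $\kappa=1$. The proof of (b) below does not require $\alpha>0$. ∎

## D Proof for Theorem 7 and Theorem 8(b)

**The code.** We use clean features in $\{0,1\}$. Under Gaussian noise, thresholding every feature at $\tau=1-\sigma z$ gives a binary channel whose two probabilities of output one are the endpoints of $J_z$. Under flips, the channel is already binary.

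Since $c<\kappa$, we can choose such a channel and an input distribution whose mutual information $I$ and output entropy $H$ satisfy $I/H>c$. Fix $\gamma>0$ with $(I-\gamma)/(H+\gamma)>c$.

We use two standard facts (Cover and Thomas, 2006, Chapters 3 and 7). Draw $\lceil2^{D(I-\gamma)}\rceil$ codewords of length $D$, with i.i.d. symbols from the input distribution. As $D\to\infty$:

- Their expected average decoding error tends to zero.
- The channel output lies, with probability tending to one, in a typical set $\mathcal T$ of size at most $2^{D(H+\gamma)}$.

Call a transmission a *failure* if it is decoded incorrectly or its output is outside $\mathcal T$. For large $D$, some code has average failure probability at most $1/40$. Keep its better half. This leaves $K\ge2^{D(I-\gamma)-1}$ words, each with failure probability at most $0.05$. In particular, they are distinct.

**The trees.** For $b\in\{-1,1\}^K$, let $f_b$ output the label that $b$ assigns to the decoded word. It outputs $+1$ outside $\mathcal T$ and on discarded words. A tree computes $f_b$ by reading the features in order and stopping when the prefix has no extension in $\mathcal T$. This tree has at most $D|\mathcal T|+1$ leaves.

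Choose $D$ maximal subject to $D2^{D(H+\gamma)}+1\le s$. Then $D=O(\log s)$, and $K\ge s^c$ for large $s$. For symmetric flips, use uniform inputs, $\mathcal T=\{0,1\}^D$ and the complete tree, so that $D=\lfloor\log s\rfloor$ suffices.

**The problems.** Let $X$ be uniform on the code, and let $b(X)$ be its label. Under outcome noise put $Y=f_b(\tilde X)$. Under measurement noise put $Y=b(X)$. In both cases $\Pr(Y\ne b(X))\le0.05$. Risk at most $0.05$ is attained by $b(X)$ in the first case and by $f_b(\tilde X)$ in the second.

For a classifier $g$, let $e_b(g)$ be the probability that its prediction differs from $b(X)$. Then $L(g)\ge e_b(g)-0.05$.

*Part (a).* Choose $b$ uniformly. For fixed $g$, the quantity $e_b(g)$ is an average of $K$ independent variables in $[0,1]$, each with mean $1/2$. Hoeffding's inequality gives

$$\Pr_b\big(L(g)\le0.25\big)\le\Pr_b\big(e_b(g)\le0.3\big)\le e^{-0.08K}.$$

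Integrating over the prior shows that some $b$ has the claimed property.

*Part (b).* On $\{0,1\}^D$, checklists and scorecards are linear threshold functions, of which there are $2^{O(D^2)}$. So there are $2^{O(ND^2)}$ votes with at most $N$ terms. If every problem had such a vote with risk at most $0.25$, part (a) for the uniform prior on these votes would give $2^{O(ND^2)}\ge e^{0.08K}$. Hence $N=\Omega(K/D^2)$.

*Part (c).* Each training label depends on at most one entry of $b$, whose index is independent of $b$. Reveal these indices and entries to the learner. If $n\le K/4$, the test word is not among them with probability at least $3/4$. Its label is then uniform and independent of the prediction. Thus $\mathbb Ee_b\ge3/8$, and the expected risk is at least $0.325$ for some $b$. ∎

## E Proof for Theorem 9

*Part (a).* As in the proof of Theorem 5, Lemma 13(ii) applies with $\varepsilon=\theta$. It assigns to each $f\in\mathcal F_s$ a function $\varphi$ with $\max_x|\bar f-\varphi|\le\theta$, built from $m\,s^{\kappa_\rho+o(1)}$ checklists. Let $\mathcal C$ contain one tree for each $\varphi$ that occurs. The count (4) bounds $|\mathcal C|$.

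Two trees assigned the same $\varphi$ have noise averages within $2\theta$ of each other. By (3), their risks differ by at most $\theta$. The representative of an optimal tree is therefore in the Rashomon set.

When the distribution of $X$ is known, use Lemma 13(i) instead. Equation (3) only needs the approximation to hold on average over $X$.

*Part (b).* The uniform prior on $\mathcal C$ gives Rashomon ratio at least $1/|\mathcal C|$ for every distribution. When $m\le s^{o(1)}$, this is at least $\exp(-s^{\kappa_\rho+o(1)})$.

For the sample bound, construct $\mathcal C$ with tolerance $\theta/2$ and minimize empirical risk over it. With $O(\ln(2|\mathcal C|)/\theta^2)$ samples, the expected excess risk is at most $\theta$.

For the converse, pad the problems of Theorem 7 with constant clean features. Their Rashomon sets contain only trees with risk at most $0.25$, because $\theta\le0.2$. Parts (a) and (c) of that theorem give the matching bounds for every $c<\kappa_\rho$.

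Without noise, repeat Appendix D with the code $\{0,1\}^{\lfloor\log s\rfloor}$, for which $K\ge s/2$. ∎

## F Proof for Propositions 10, 11 and 12

*Proof of Proposition 10.* Apply Theorem 4 to the complete tree on all $m$ features, with $\delta=\varepsilon/2$. Its leaves are the strings $z\in\{0,1\}^m$, and the construction in Appendix A gives $Q(z)=2^{-m}$. Put

$$\nu(z)=\mathbb E[YP(z\mid X)],\qquad p(z)=\mathbb EP(z\mid X).$$

Draw $N=\lceil M/\delta^2\rceil$ independent pairs $(X_i,Y_i)$ and independent uniform $U_i\in(0,1)$. Define

$$C_i(z)=\mathbb 1\big[P(z\mid X_i)\ge U_iM2^{-m}\big],\qquad \hat\nu(z)=\frac{M2^{-m}}N\sum_iY_iC_i(z).$$

Each $C_i$ is a checklist in $z$. Theorem 4 gives $\sum_z|\mathbb E\hat\nu(z)-\nu(z)|\le\delta$, and the variance of $\hat\nu(z)$ is at most $M2^{-m}p(z)/N$. By Cauchy–Schwarz,

$$\mathbb E\sum_z|\hat\nu(z)-\nu(z)|\le\delta+\sqrt{M/N}\le\varepsilon .$$

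The Bayes classifier is $\operatorname{sign}\nu$, and the excess risk of $\operatorname{sign}\hat\nu$ is at most $\sum_z|\hat\nu(z)-\nu(z)|$. Some draw therefore has excess risk at most $\varepsilon$. ∎

*Proof of Proposition 11.* Parameterize the noise by $u=1-2\rho\in[0,1]$, and write $v_s(u)=V_s(\rho)$. Take a tree that is optimal at parameter $(1-\theta)u$. Fix each of its features to a uniform bit independently with probability $\theta$. The restricted tree has expected risk $v_s((1-\theta)u)$ at parameter $u$.

By Rossman's theorem, stated in Section 2, its expected number of leaves is at most $s^{\log(2-\theta)}\le s^{1-\theta/2}$. It therefore has more than $s'$ leaves with probability at most $\theta/2$. Replacing it by a constant in that event gives

$$v_{s'}(u)\le v_s((1-\theta)u)+\theta/2 .$$

Since $0\le v_s\le\frac12$,

$$\int_0^1v_s((1-\theta)u)\,du=\frac1{1-\theta}\int_0^{1-\theta}v_s(u)\,du\le\int_0^1v_s(u)\,du+\frac\theta2 .$$

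Combining the two inequalities proves the claim. ∎

*Proof of Proposition 12.* Code the features as $\pm1$. Let $X$ be uniform on $\{-1,1\}^D$, and let the mechanism $f$ be majority. By the central limit theorem, there is $a_\rho>0$ such that, for large $D$, the value $\bar f(x)$ has the sign of $\sum_jx_j$ and magnitude at least $a_\rho$ whenever $|\sum_jx_j|\ge\sqrt D$.

Consider a tree with at most $2^{cD}$ leaves. It reads more than $(1+c)D/2$ features with probability at most $2^{-(1-c)D/2}$. The sum of the features it reads is a stopped martingale with second moment at most $D$. So that sum has magnitude at most $2\sqrt D$ with probability at least $3/4$.

For large $D$, with probability at least $1/2$ the tree therefore reaches a leaf where this sum has magnitude at most $2\sqrt D$ and at least $(1-c)D/2$ features are unread. Given such a leaf, the unread features are uniform. With probability at least a constant $b_c>0$, their sum has magnitude at least $3\sqrt D$ and sign opposite to the prediction.

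On this event the tree disagrees with the Bayes classifier and $|\bar f|\ge a_\rho$. Its excess risk is thus at least $a_\rho b_c/2$. ∎
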